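\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\mf}{\mathbf}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bJ}{\mathbb{J}}
\newcommand{\bZ}{\mathbb{Z}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{The Price of Dynamic Range in Sparse Arrays: Minimax Spatio-temporal Trade-offs with a Sector of Strong Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse array with $P$ sensors can localize on the order of $P^2$ uncorrelated sources. The available non-asymptotic guarantee for Coarray ESPRIT, however, asks for a number of snapshots that is quadratic in the dynamic range of the source powers. We determine how much of this cost is unavoidable when the strong sources are confined to a known sector. The sources are Gaussian, are separated by $1/N$, and may number $\Theta(N)$. Those in a sector of width $W$ have powers up to $\Gamma$, and the others have powers of order one. Every source beyond a fixed guard distance from the sector must be located. For $P/W\lesssim N\lesssim P^2$ and $\Gamma\le e^{cP}$, we prove that the smallest number of snapshots, over all linear arrays on the half-wavelength grid and all estimators, is
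\[
(N/P)^2\big(1+\Gamma\,W^{\Theta(P^2/(NW))}\big)
\]
up to a factor $O(\ln N)$. The constants in the exponent differ between the upper and lower bounds. Thus the optimal cost is linear in the dynamic range, and it decays exponentially in the redundancy $P^2/N$. For fixed $W$, the number of degrees of freedom available without a snapshot penalty falls from $\Theta(P^2)$ to $\Theta(P^2/\ln\Gamma)$. An explicit clustered array attains the upper bound. In contrast, for fixed $W$ and $N=\Theta(P^2)$, balanced coprime arrays and Golomb rulers of aperture $O(N)$ need $\Omega(\Gamma^2)$ snapshots with any estimator. So does the nested array, if the weak powers may vary by a large enough constant factor. The general lower bound rests on a structure theorem that identifies, in an arbitrary array, the sensors at which the strong sources can be cancelled.
\end{abstract}

\section{Introduction}
Minimum-redundancy, nested and coprime arrays \cite{moffet,nested,coprime} use $P$ sensors to measure correlations at $\Theta(P^2)$ lags. With exact correlations they identify $\Theta(P^2)$ uncorrelated sources, whatever the source powers are. With finitely many snapshots the powers matter, because the random fluctuations of a strong source enter every estimated correlation and can hide a weak source in a different direction.

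Sarangi, H\"uc\"umeno\u{g}lu, Rajam\"aki and Pal \cite{sarangi} made this dependence explicit in a non-asymptotic analysis of Coarray ESPRIT with a bounded number of sources. Their sufficient number of snapshots contains the factor $(p_{\max}/p_{\min})^2$, the squared dynamic range, for both the uniform linear array (ULA) and the nested array. At a dynamic range of $40$ dB this factor is $10^8$. Their analysis also ties the covariance error to the redundancy pattern of the array. These findings raise two questions. Is the quadratic cost a feature of the algorithm, of the array, or of the problem? And can redundancy in space replace the snapshots that dynamic range consumes?

The questions are most pressing when the strong sources outnumber the sensors, since they can then no longer be nulled one at a time. If such sources may appear in every direction, no array avoids the quadratic cost (Section~\ref{sec:tradeoff}). Often, however, they come from one part of the field, such as a clutter patch, a neighboring cell or a bright region of the sky. A ULA rejects such a sector with a spatial filter whose attenuation is exponential in its length \cite{slepian}. A filter needs closely spaced sensors, and these generate repeated lags. Rejecting a sector therefore competes with enlarging the coarray. This paper quantifies that competition over all array geometries and all estimators.

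\textbf{Contributions:} We consider scenes with separation $1/N$ in which a known sector of width $W$ contains sources up to $\Gamma$ times stronger than the rest. The sources to be located lie beyond a fixed guard distance from this sector. Let $\rho=P^2/N$ be the number of sensor pairs per resolution cell, which we call the redundancy. Our main result (Corollary~\ref{cor:main}) states that, for $150P/W\le N\le cP^2$ and $\Gamma\le e^{cP}$, the minimax number of snapshots $L^\star$ satisfies
\begin{equation}\label{eq:main}
c\Big(\frac NP\Big)^2\Big(\ln N+\Gamma W^{C\rho/W}\Big)\le L^\star\le C\Big(\frac NP\Big)^2\Big(1+\Gamma W^{c\rho/W}\Big)\ln N .
\end{equation}
The upper bound (Theorem~\ref{thm:upper}) uses an explicit array and an estimator that filters before it correlates. The lower bound (Theorem~\ref{thm:lower}) holds for every integer array, with no restriction on its aperture, and even without noise. Its main ingredient (Theorem~\ref{thm:structure}) shows that the sensors at which the strong sources can be cancelled deeply always lie in a small number of intervals, and so generate few distinct lags. Finally, Theorem~\ref{thm:classical} shows that for fixed $W$ and $N=\Theta(P^2)$ several classical geometries cannot achieve the linear dependence in \eqref{eq:main}. For the nested array this is proved when the weak powers may vary by a sufficiently large constant factor. All of these results concern scenes with many sources, whereas \cite{sarangi} treats a bounded number.

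\textit{Notations:} We write $\ee(x)=\exp(2\pi\sqrt{-1}\,x)$, $\mathbb T=\mathbb R/\bZ$ and $\bZ_N=\bZ/N\bZ$. For an element of $\mathbb T$ or $\bZ_N$, $|\cdot|$ is its distance to $0$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\succeq$ is the positive semidefinite order. The normalized Fej\'er kernel is
\[
\Phi_M(\omega)=\frac1M\sum_{|\ell|<M}\Big(1-\frac{|\ell|}M\Big)\ee(\ell\omega)=\Big(\frac{\sin\pi M\omega}{M\sin\pi\omega}\Big)^2\le\min\Big\{1,\frac1{4M^2|\omega|^2}\Big\}.
\]
The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the parameters $g,\kappa,\sigma$ fixed below.

\section{Background on Sparse Arrays and Dynamic Range}
An array is a finite set $\bS\subset\bZ$ of sensor positions, in units of half a wavelength. A source in direction $\theta$ has normalized direction of arrival (DOA) $\omega=\sin(\theta)/2\in\mathbb T$. With $S$ sources, sensor $d$ records
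\begin{equation}\label{eq:model}
y_d(t)=\sum_{k=1}^Sx_k(t)\,\ee(d\omega_k)+n_d(t),\qquad d\in\bS,\quad t=1,\dots,L .
\end{equation}
Fix a guard distance $0<g\le1/4$, a power ratio $\kappa\ge2$ and a noise level $\sigma\ge0$. Let $N$ be a positive integer, and let $0<W\le g/4$ and $\Gamma\ge\kappa$. The \emph{strong sector} and the \emph{field of view} are
\[
\bI=\{\omega:|\omega|\le W/2\},\qquad \bJ=\{\omega:|\omega|\ge g\}.
\]
Centering $\bI$ at $0$ loses no generality, since the sensor outputs can be modulated. We assume the following throughout.
\begin{itemize}
\item[] \textbf{[A1] Sources:} The amplitudes $x_k(t)\sim\mathcal{CN}(0,p_k)$ are independent over $k$ and $t$.
\item[] \textbf{[A2] Noise:} The samples $n_d(t)\sim\mathcal{CN}(0,\sigma^2)$ are independent of each other and of the sources.
\item[] \textbf{[A3] Admissible scenes:} $|\omega_k-\omega_{k'}|\ge1/N$ for $k\ne k'$. The powers satisfy $p_k\in[1,\Gamma]$ if $\omega_k\in\bI$, and $p_k\in[1,\kappa]$ otherwise.
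\end{itemize}
The estimator knows $N,W,\Gamma,g,\kappa,\sigma$. It does not know $S$, the DOAs or the powers.

\begin{definition}[Resolution]
A finite set $\widehat\Omega\subset\mathbb T$ \emph{resolves} a scene if its points can be matched to distinct sources, each within distance $1/(4N)$, so that every source in $\bJ$ is matched.
\end{definition}

\begin{definition}[Snapshot Complexity]
$L(\bS)$ is the least $L$ for which some estimator resolves each admissible scene with probability at least $3/4$. It is infinite if there is no such $L$. The minimax snapshot complexity is $L^\star=\min_{|\bS|\le P}L(\bS)$.
\end{definition}

The sector $\bI$ holds up to about $WN$ sources. The condition $N\gtrsim P/W$ in our results therefore says that the strong sources may outnumber the sensors.

\subsection{Review of Existing Analyses}
Asymptotic errors and Cram\'er--Rao bounds for coarray processing are derived in \cite{wang,liu}. Non-asymptotic guarantees are given in \cite{sarangi}, and in \cite{yang} for more sources than sensors. The sample complexity of Toeplitz covariance estimation from sparse rulers is studied in \cite{eldar}. There the error is measured relative to the spectral norm, which is governed by the strongest sources. A trade-off between redundancy and identifiability also appears in recent work on active sensing \cite{werf}. To our knowledge, none of these works gives a lower bound in terms of dynamic range that holds for all geometries.

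Our estimator combines two known ideas. Convolutional beamspace \cite{chen} suppresses out-of-band sources by filtering a ULA or a coarray. Product processors \cite{coprime,adhikari} correlate the filtered outputs of two subarrays. Our variance calculation follows \cite{eldar,sarangi}, where the relevant quantity is the squared norm of the array covariance times a sum of reciprocal lag multiplicities. After filtering, the squared norm is replaced by the product of two different norms, which can be controlled separately.

On the converse side, the effective rank of clutter seen by an arbitrary array is studied in \cite{goodman}. The Tur\'an--Nazarov inequality \cite{nazarov} limits the attenuation that $P$ sensors can achieve on a sector to $W^{O(P)}$. Sharper bounds are known when the nodes form small, well-separated clusters \cite{liliao,kunis}. We need a local statement that makes no assumption on the geometry. Its proof starts from a trace count in the spirit of Landau \cite{landau}.

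\section{Performance Analysis of a Filtered Coarray Estimator}
\subsection{Spatial Filters}
We use the maximally flat filters of Herrmann \cite{herrmann}. For $0<v\le1/4$ and an integer $n\ge1$, put $\vartheta_v=\frac34\sin^2(\pi v)$ and
\[
H_{n,v}(\omega)=\sum_{\vartheta_vn\le i\le n}\binom ni(\sin^2\pi\omega)^i(\cos^2\pi\omega)^{n-i}.
\]
This is a trigonometric polynomial of degree at most $n$ with values in $[0,1]$.

\begin{lem}\label{lem:filter}
If $|\omega|\ge v$, then $H_{n,v}(\omega)\ge\vartheta_v/3$. If $|\omega|\le v/2$, then $H_{n,v}(\omega)\le(|\omega|/v)^{\vartheta_vn/4}$.
\end{lem}
\begin{proof}
Let $s=\sin^2\pi\omega$ and let $nY$ be binomial with parameters $n,s$, so that $H_{n,v}(\omega)=\Pr(Y\ge\vartheta_v)$. Since $Y\le1$, this probability is at least $s-\vartheta_v$, which gives the first claim. For the second, put $t=|\omega|/v\le1/2$. From $\sin\pi v\ge2\sqrt2v$ we get $x:=s/\vartheta_v\le\pi^2t^2/6\le t$. Chernoff's inequality bounds the probability by $(xe^{1-x})^{\vartheta_vn}$, and $xe^{1-x}\le te^{1-t}\le t^{1/4}$.
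\end{proof}

\subsection{The Clustered Nested Array}
Let $\gamma_0=\vartheta_g\vartheta_{g/2}/9$. Choose a positive integer $C_1$ such that
\begin{equation}\label{eq:C1}
66\kappa/C_1^2+2\sigma^2/C_1\le\gamma_0/4,
\end{equation}
and put $c_1=1/(1200C_1)$. For $P/W\le N\le c_1P^2$, define
\[
M=C_1N,\qquad K=\lfloor P/12\rfloor,\qquad w=\lfloor c_1\rho\rfloor,\qquad
\mathcal M=\big\{\lfloor g/(2W)\rfloor-1,\ \lfloor g/(2W)\rfloor\big\}.
\]
Then $w\ge1$, $K\ge P/24$, and $g/(6W)\le m\le g/(2W)$ for $m\in\mathcal M$.

\begin{definition}[Clustered Nested Array]
For $m\in\mathcal M$, let
\[
\mathbb U_m=\{imK+r:\ |i|\le M/(mK)+2,\ 0\le r<wm\},\qquad \mathbb V_m=\{mj:\ 0\le j<K\},
\]
where $i,r,j$ are integers. The array $\bS_{\rm cl}$ is the union over $m\in\mathcal M$ of the sets
\[
\mathbb U_m+\{-wm,\dots,wm\}\qquad\text{and}\qquad\mathbb V_m+m\{-K,\dots,K\}.
\]
\end{definition}

For each $m$ this is a nested array with two modifications. The inner ULA has spacing $m=\Theta(1/W)$ and is three times as long as the outer period. Each outer sensor is replaced by a cluster of $\Theta(\rho/W)$ adjacent sensors. Two consecutive spacings are used so that no direction in $\bJ$ aliases onto $\bI$ in both inner ULAs.

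\begin{lem}\label{lem:array}
The array $\bS_{\rm cl}$ has at most $P$ sensors and aperture at most $CN$. For each $m\in\mathcal M$ and $|\ell|<M$, exactly $w$ pairs $(d,d')\in\mathbb U_m\times\mathbb V_m$ satisfy $d-d'=\ell$.
\end{lem}
\begin{proof}
Since $NW\ge P$, we have $wm\le c_1P\le K$ and $mK\le N$. The aperture bound follows. Each $m$ contributes at most
\[
3K+3wm\Big(\frac{2M}{mK}+5\Big)\le\frac P4+144c_1C_1P+15c_1P\le\frac P2
\]
sensors. The equation $imK+r-mj=\ell$ forces $r\equiv\ell\pmod m$, which leaves $w$ values of $r$. Each determines one pair $(i,j)$ with $0\le j<K$, and it satisfies $|i|\le(|\ell|+r)/(mK)+1\le M/(mK)+2$. Different values of $r$ give different positions $d$, because $wm\le mK$.
\end{proof}

\subsection{The Estimator and Its Sample Complexity}
Write $A_m(\omega)=H_{wm,g}(\omega)=\sum_ra_{m,r}\ee(r\omega)$ and $B(\omega)=H_{K,g/2}(\omega)=\sum_rb_r\ee(r\omega)$. The estimator has three steps.
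\begin{enumerate}
\item \emph{Filter each snapshot.} For $m\in\mathcal M$, $d\in\mathbb U_m$ and $d'\in\mathbb V_m$, compute
\[
\alpha^{(m)}_d(t)=\sum_ra_{m,r}\,y_{d+r}(t),\qquad\beta^{(m)}_{d'}(t)=\sum_rb_r\,y_{d'+mr}(t).
\]
\item \emph{Correlate and average.} For $|\ell|<M$, compute
\[
\hat t_\ell=\sum_{m\in\mathcal M}\frac1{wL}\sum_{t=1}^L\ \sum_{d-d'=\ell}\alpha^{(m)}_d(t)\,\overline{\beta^{(m)}_{d'}(t)} .
\]
\item \emph{Threshold.} On the grid of multiples of $1/(4M)$, evaluate
\[
\widehat F(\omega)=\operatorname{Re}\frac1M\sum_{|\ell|<M}\Big(1-\frac{|\ell|}M\Big)\hat t_\ell\,\ee(-\ell\omega).
\]
Return a maximal $1/(2N)$-separated subset of the grid points where $\widehat F\ge\gamma_0/2$.
\end{enumerate}

\begin{thm}\label{thm:upper}
There are $c,C>0$ with the following property. Suppose [\textbf{A1--A3}] hold, $P/W\le N\le c_1P^2$ and $\Gamma\le e^{cP}$. For any $0<\delta<1$, the estimator above on $\bS_{\rm cl}$ resolves the scene with probability at least $1-\delta$, provided
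\[
L\ge C(N/P)^2\big(1+\Gamma W^{c\rho/W}\big)\ln(N/\delta).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\textbf{Origin of the linear dependence:} The long inner ULAs reduce the strong sources to the level of the weak ones. Only one factor of each product $\alpha\bar\beta$ still carries their power, so the variance is proportional to $\Gamma$. The clusters attenuate this remaining factor by $W^{c\rho/W}$.

\section{A Closer Look at the Limits of Arbitrary Arrays}
\subsection{Where Can the Strong Sources Be Cancelled?}
Sources on the grid $\{i/N\}$ produce a field of period $N$, so sensor positions may be taken modulo $N$. For $\bA\subset\bZ_N$ and $h=\lfloor WN/2\rfloor$, define
\begin{equation}\label{eq:Q}
\mf a_i=[\ee(di/N)]_{d\in\bA},\qquad \mf Q=\frac1N\sum_{|i|\le h}\mf a_i\mf a_i^H .
\end{equation}
A sector filled with sources of power $\Gamma$ contributes $\Gamma N\mf Q$ to the covariance. A spatial filter $\mf u$ rejects the sector when $\mf u^H\mf Q\mf u$ is small.

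\begin{thm}\label{thm:structure}
There is a universal constant $C_0$ with the following property. Let $0<W\le1/4$, $WN\ge2$ and $1\le k\le WN$. For every $\bA\subset\bZ_N$ there is a set $\bE\subset\bZ_N$, a union of at most $4|\bA|/k$ intervals with at most $3k/W$ points each, such that
\begin{equation}\label{eq:structure}
\mf u^H\mf Q\mf u\ge W^{C_0k}\sum_{d\in\bA\setminus\bE}|u_d|^2\qquad\text{for all }\mf u\in\mathbb C^{\bA}.
\end{equation}
In particular, $|\bE-\bE|\le96|\bA|^2/(kW)$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:structure}.
\end{proof}

The filter $\mf u$ in \eqref{eq:structure} may use all of the sensors. If it rejects the sector by much more than $W^{C_0k}$, almost all of its weight must lie in $\bE$. Hence only the lags in $\bE-\bE$ can be measured with the strong sources removed from both sensors of a pair.

\subsection{A Lower Bound for Every Array}
When these lags are few compared with $N$, many scenes agree on all of them. We need exact agreement, since an approximate match could be detected with the large number of snapshots under consideration. The next lemma provides it.

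\begin{lem}\label{lem:fibre}
Let $\Psi$ be a linear map on $\mathbb R^n$ of rank $r\le n/10$. There are at least $2^{n/4}$ vectors in $(\{0\}\cup[1,2])^n$ with distinct supports and the same image under $\Psi$.
\end{lem}
\begin{proof}
The case $r=0$ is trivial. Otherwise represent $\Psi$ by an $r\times n$ matrix. Choose a set $\mathcal I$ of $r$ columns whose determinant has the largest modulus $V>0$. The volume of the zonotope $\Psi([0,1]^n)$ is the sum of the moduli of all $r\times r$ minors \cite{shephard}. So $\Psi([0,2]^n)$ has volume at most $2^r\binom nrV$. It contains the $2^{n-r}$ parallelepipeds $\Psi([1,2]^{\mathcal I}\times\{\mf x\})$, $\mf x\in\{0,1\}^{\mathcal I^c}$, each of volume $V$. Some point therefore lies in at least $2^{n-2r}/\binom nr$ of them. This number exceeds $2^{n/4}$, since $\binom nr\le2^{0.47n}$. Different $\mf x$ give different supports.
\end{proof}

\begin{thm}\label{thm:lower}
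There are universal constants $c,C>0$ such that the following holds under [\textbf{A1--A3}], for all $\Gamma\ge\kappa$ and $\sigma\ge0$. If $150P/W\le N\le P^2$, then every array $\bS\subset\bZ$ with at most $P$ sensors satisfies
\[
L(\bS)\ge c(N/P)^2\big(\ln N+\Gamma W^{C\rho/W}\big).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Sensors, Snapshots and Dynamic Range}\label{sec:tradeoff}
\begin{cor}\label{cor:main}
Suppose [\textbf{A1--A3}] hold, $150P/W\le N\le c_1P^2$ and $\Gamma\le e^{cP}$. Then $L^\star$ satisfies \eqref{eq:main}. Moreover, let
\[
\rho^\star=1+\frac{W\ln\Gamma}{\ln(1/W)} .
\]
If $\rho\ge C\rho^\star$, then $L^\star=\Theta((N/P)^2\ln N)$. If $\rho\le c\rho^\star$, then $L^\star\ge c(N/P)^2\sqrt\Gamma$.
\end{cor}
\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:lower} give \eqref{eq:main}. If $\rho/\rho^\star$ is large enough, then $\Gamma W^{c\rho/W}\le1$. If it is small enough, then $\rho^\star\ge2$ because $\rho\ge1$. Hence $\rho^\star\le2W\ln\Gamma/\ln(1/W)$, and so $W^{C\rho/W}\ge\Gamma^{-1/2}$.
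\end{proof}

\textbf{Degrees of freedom:} Within the range of Corollary~\ref{cor:main}, dynamic range costs at most a constant factor in snapshots up to $N=\Theta(P^2/\rho^\star)$. Beyond that point it costs a power of $\Gamma$. For a sector of fixed width, the redundancy needed to avoid this penalty is proportional to the dynamic range in decibels.

\textbf{Role of the sector:} If sources of power $\Gamma$ were allowed in all directions, every array in Theorem~\ref{thm:lower} would need $\Omega((N/P)^2\Gamma^2\ln N)$ snapshots. To see this, repeat Step~1 of its proof with power $\Gamma$ at every grid point outside the set $\mathcal T$.

\textbf{Very large dynamic range:} Some upper limit on $\Gamma$ is needed for a linear law. Taking $k=5P$ in Theorem~\ref{thm:structure} makes $\bE$ empty. Inequality \eqref{eq:single} in Appendix~\ref{app:tools} then gives $L(\bS)\ge c(N/P)^2\Gamma^2W^{10C_0P}$ for every array in Theorem~\ref{thm:lower}.

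\subsection{Nested, Coprime and Golomb Arrays}
A Golomb ruler is an array whose nonzero differences are all distinct. A balanced coprime array is a union of two ULAs with spacings $\Theta(P)$. The nested array analyzed in \cite{sarangi} is
\[
\bS_{\rm nest}=\{1,\dots,N_1\}\cup\{m(N_1+1):1\le m\le N_2\},\qquad N_1=\lceil P/2\rceil,\quad N_2=\lfloor P/2\rfloor .
\]

\begin{thm}\label{thm:classical}
Fix $W$ and $A\ge1$. There are $c,P_0>0$, depending only on $W$ and $A$, such that the following hold under [\textbf{A1--A3}] whenever $P\ge P_0$ and $P^2/A\le N\le P^2$.
\begin{enumerate}
\item[(a)] Let $\bS$ have at most $P$ sensors and aperture at most $AN$. If $\bS$ is a Golomb ruler, or a union of two ULAs with spacings at least $P/A$, then $L(\bS)\ge cP^2\Gamma^2\ln P$.
\item[(b)] If $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $W$, then $L(\bS_{\rm nest})\ge cP\Gamma^2$.
\end{enumerate}
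\end{thm}
\begin{proof}
See Appendix~\ref{app:classical}.
\end{proof}

For comparison, at $N=\lfloor c_1P^2\rfloor$ and $\Gamma\le e^{cP}$, the array $\bS_{\rm cl}$ needs only $O(P^2\Gamma\ln P)$ snapshots. Part (b) may be unexpected, since the nested array contains a long ULA. That ULA is only just long enough to fill the gaps between the outer sensors. Filtering shortens it, and the proof hides a source in the seams that this opens in the coarray.

\section{Conclusion}
We studied the localization of many weak sources in the presence of a known sector of strong ones. For $P/W\lesssim N\lesssim P^2$ and $\Gamma\le e^{cP}$, we determined the minimax number of snapshots up to a logarithmic factor and the constant in one exponent. The cost of dynamic range is linear for the best arrays, and redundancy reduces it exponentially but no faster. Under the conditions of Theorem~\ref{thm:classical}, the classical geometries pay at least a quadratic cost. The constants have not been optimized, and we make no claim about performance for small $P$. The sharp constant in the exponent, sectors of unknown position, and weak sources adjacent to a narrow sector remain open.

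\appendices
\section{Intermediate Results}\label{app:tools}
We use three published results.

\begin{lem}[Large sieve, \cite{mv}]\label{lem:sieve}
Let $\omega_1,\omega_2,\dots$ be $\Delta$-separated points of $\mathbb T$, and let $\mf V=[\ee(d\omega_k)]_{d,k}$, where $d$ runs over $D$ consecutive integers. Then $(D-1/\Delta)\mf I\preceq\mf V^H\mf V\preceq(D+1/\Delta)\mf I$.
\end{lem}

\begin{lem}[Hanson--Wright, \cite{rv}]\label{lem:hw}
Let $\mf z_1,\dots,\mf z_L$ be independent $\mathcal{CN}(\mf0,\mf I)$ vectors and let $\|\mf G\|_F\le\tau$. For $0<\epsilon\le\tau$ and a universal $c>0$,
\[
\Pr\Big(\Big|\frac1L\sum_t\operatorname{Re}\mf z_t^H\mf G\mf z_t-\operatorname{Re}\operatorname{tr}\mf G\Big|>\epsilon\Big)\le2e^{-cL\epsilon^2/\tau^2}.
\]
\end{lem}

\begin{lem}[{\cite[Corollary 1.5]{mss}}]\label{lem:mss}
If $\sum_i\mf u_i\mf u_i^H=\mf I$ and $\|\mf u_i\|_2^2\le\eta$ for all $i$, then the indices can be split into two sets, over each of which $\|\sum\mf u_i\mf u_i^H\|_2\le(1/\sqrt2+\sqrt\eta)^2$.
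\end{lem}

Our lower bounds use scenes on a grid $\{i/N'\}$ with $N'\le N$. Such a scene is a power vector $\mf p=(p_i)_{i\in\bZ_{N'}}$, where $p_i=0$ means that there is no source at $i/N'$. Let $\bA\subset\bZ_{N'}$ contain the residues of $\bS$. Define $\mf a_i$ as in \eqref{eq:Q} with $N'$ in place of $N$, and put $\mf R(\mf p)=\sum_ip_i\mf a_i\mf a_i^H$.

\begin{lem}\label{lem:test}
Let $\mathcal F$ be a family of at least two admissible grid scenes whose supports within $\bJ$ are distinct. Suppose that for some $\mf R_0\succ\mf0$ and all $\mf p,\mf p'\in\mathcal F$,
\[
\mf R(\mf p)\succeq\mf R_0,\qquad\big\|\mf R_0^{-1/2}\big(\mf R(\mf p)-\mf R(\mf p')\big)\mf R_0^{-1/2}\big\|_F^2\le\eta .
\]
Then $L(\bS)\ge\ln|\mathcal F|/(4\eta)$.
\end{lem}
\begin{proof}
The data \eqref{eq:model} can be simulated from the noiseless field on $\bA$, whose law is $\mathcal{CN}(\mf0,\mf R(\mf p))$. Let $\mf R,\mf R'$ be two of these covariances and let $\mf D=\mf R-\mf R'$. The sum of the two Kullback--Leibler divergences between the corresponding laws is
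\[
\operatorname{tr}(\mf R^{-1}\mf D\mf R'^{-1}\mf D)\le\operatorname{tr}(\mf R_0^{-1}\mf D\mf R_0^{-1}\mf D)\le\eta .
\]
No set resolves two members of $\mathcal F$, because a point within $1/(4N)$ of one grid point is at least $3/(4N)$ from the others. A successful estimator thus identifies each member with probability at least $3/4$. If $|\mathcal F|\ge4$, Fano's inequality \cite{tsybakov} gives $\frac34\ln|\mathcal F|\le L\eta+\ln2$. Otherwise Pinsker's inequality gives $L\eta\ge1/2$. Both imply the claim.
\end{proof}

We record one consequence. Take $N'=N\ge4$, put power $\Gamma$ at every $|i|\le h$, and put a single unit source at one of the grid points in $[1/4,3/4]\subset\bJ$. Two such covariances differ by at most $2P$ in Frobenius norm when $|\bA|\le P$. With $\mf R_0=\Gamma N\lambda\mf I$ we obtain, for a universal $c$,
\begin{equation}\label{eq:single}
\mf Q\succeq\lambda\mf I\quad\Longrightarrow\quad L(\bS)\ge c(\lambda\Gamma N/P)^2\ln N .
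\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\emph{Step 1: Filter responses.} Let $\omega\in\bI$ and $m\in\mathcal M$. Then $|m\omega|\le g/4$. Also $wm\ge c\rho/W$, and $W\le g/4$ implies $W/(2g)\le W^{c}$. If the constant in $\Gamma\le e^{cP}$ is small enough, Lemma~\ref{lem:filter} gives
\begin{equation}\label{eq:stop}
A_m(\omega)\le W^{c\rho/W},\qquad B(m\omega)\le2^{-\vartheta_{g/2}K/4}\le1/\Gamma .
\end{equation}
Now let $\omega\in\bJ$. The two elements of $\mathcal M$ differ by one, so $|m\omega|\ge g/2$ for at least one of them. The numbers
\[
\gamma_k=p_k\sum_{m\in\mathcal M}A_m(\omega_k)B(m\omega_k),\qquad k=1,\dots,S,
\]
therefore lie in $[0,2\kappa]$, and $\gamma_k\ge\gamma_0$ whenever $\omega_k\in\bJ$.

\emph{Step 2: The mean.} For $d-d'=\ell$,
\[
\E\,\alpha^{(m)}_d\overline{\beta^{(m)}_{d'}}=\sum_kp_kA_m(\omega_k)B(m\omega_k)\ee(\ell\omega_k)+\sigma^2\int_{\mathbb T}A_m(\xi)B(m\xi)\ee(\ell\xi)\,d\xi .
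\]
By Lemma~\ref{lem:array} and $\int\Phi_M=1/M$,
\[
\E\widehat F(\omega)=\sum_k\gamma_k\Phi_M(\omega-\omega_k)+\nu(\omega),\qquad0\le\nu\le2\sigma^2/M .
\]
Each source in $\bJ$ has a grid point within $1/(8M)$, and there $\E\widehat F\ge0.9\gamma_0$. If $\omega$ is at least $1/(8N)$ from every source, then separation and \eqref{eq:C1} give
\[
\E\widehat F(\omega)\le2\kappa\cdot2\sum_{i\ge0}\frac{N^2}{4M^2(i+1/8)^2}+\frac{2\sigma^2}M\le\frac{\gamma_0}4 .
\]

\emph{Step 3: The fluctuation.} Fix $\omega$ and $m$. One snapshot contributes the real part of $\boldsymbol\beta^H\mf\Lambda\boldsymbol\alpha$ to the average $\widehat F(\omega)$. The matrix $\mf\Lambda$ has fewer than $2Mw$ nonzero entries, each of modulus at most $1/(Mw)$. Hence $\|\mf\Lambda\|_F^2\le2/(Mw)\le C/P^2$.

The aperture is at most $CN$ and the filter responses are at most one. By Lemma~\ref{lem:sieve} and \eqref{eq:stop}, the covariances of $\boldsymbol\alpha$ and $\boldsymbol\beta$ satisfy
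\[
\|\mf R_\alpha\|_2\le CN\max_kp_kA_m(\omega_k)^2+\sigma^2\le CN\big(1+\Gamma W^{c\rho/W}\big),\qquad\|\mf R_\beta\|_2\le CN .
\]
Write $\boldsymbol\alpha=\mf U\mf z$ and $\boldsymbol\beta=\mf V\mf z$, where $\mf z$ collects the standardized source and noise samples. The contribution is a quadratic form in $\mf z$, and
\[
\|\mf V^H\mf\Lambda\mf U\|_F^2\le\|\mf R_\beta\|_2\,\|\mf R_\alpha\|_2\,\|\mf\Lambda\|_F^2 .
\]
After summing over the two values of $m$, Lemma~\ref{lem:hw} applies with $\tau^2=C(N/P)^2(1+\Gamma W^{c\rho/W})$ and $\epsilon=\gamma_0/5$. A union bound shows that, with probability at least $1-\delta$, $|\widehat F-\E\widehat F|\le\gamma_0/5$ at all $4M$ grid points.

\emph{Step 4: Matching.} On this event, every grid point above the threshold is within $1/(8N)$ of a source, and every source in $\bJ$ has such a point. Points near the same source are at most $1/(4N)$ apart. Points near different sources are at least $3/(4N)$ apart. A maximal $1/(2N)$-separated subset keeps exactly one point from each group, so it resolves the scene.\hfill$\square$

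\section{Proof of Theorem~\ref{thm:structure}}\label{app:structure}
Let $\mathcal B\subset\ell^2(\bZ_N)$ be the space of functions $f(x)=\sum_{|i|\le h}c_i\ee(ix/N)$, and let $\Pi$ be the orthogonal projection onto it. Its diagonal entries equal $(2h+1)/N\in[W/2,2W]$. If $\mf u\in\mathbb C^{\bA}$ is extended by zero, then $\mf u^H\mf Q\mf u=\|\Pi\mf u\|_2^2$.

\emph{Step 1: Reduction to interpolation.} Suppose that for each $d\in\bA\setminus\bE$ there is $f_d\in\mathcal B$ that equals $1$ at $d$ and vanishes on the rest of $\bA$. Let $\mf X$ be the matrix with columns $f_d$. Then $\mf X^H\Pi\mf u=\mf X^H\mf u=(u_d)_{d\in\bA\setminus\bE}$, so
\begin{equation}\label{eq:dual}
\sum_{d\in\bA\setminus\bE}|u_d|^2\le\|\mf X\|_2^2\;\mf u^H\mf Q\mf u .
\end{equation}
It suffices to construct these functions with $\|\mf X\|_2\le W^{-Ck}$. All constants in this appendix are universal.

\emph{Step 2: The exceptional set.} Let $\Pi_0$ be the orthogonal projection onto $\{f\in\mathcal B:f|_{\bA}=0\}$. Then $\Pi-\Pi_0$ is a projection of rank at most $|\bA|$. Put $b=\lceil k/W\rceil$, so that $b\le N$ and $b\le5k/(4W)$. Partition $\bZ_N$ into intervals with between $b$ and $2b$ points. Call an interval \emph{saturated} if $\Pi_0(x,x)<W/4$ at all of its points.

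A saturated interval contributes at least $bW/4\ge k/4$ to the trace of $\Pi-\Pi_0$. So there are at most $4|\bA|/k$ of them. Let $\bE$ be their union. The difference of two of these intervals has at most $6k/W$ points, which gives the bound on $|\bE-\bE|$.

Fix $d\in\bA\setminus\bE$, and choose $x_d$ in the same interval with $\Pi_0(x_d,x_d)\ge W/4$. The function $f(x)=\Pi_0(x,x_d)$ belongs to $\mathcal B$ and vanishes on $\bA$. It satisfies $\|f\|_2^2=f(x_d)\in[W/4,2W]$; in particular $x_d\ne d$. By Cauchy--Schwarz its coefficients obey $\sum_i|c_i|\le2W$.

\emph{Step 3: Counting nearby sensors.} Write $\zeta_x=\ee(x/N)$, so that
\[
4|x-y|/N\le|\zeta_x-\zeta_y|\le2\pi|x-y|/N .
\]
Let $F(\zeta)=\sum_ic_i\zeta^{i+h}$, a polynomial of degree at most $2h$ with $|F(\zeta_x)|=|f(x)|$. Let $\mathcal D$ be the open disc with center $\zeta_*=\zeta_{x_d}$ and radius $r=8\pi b/N$. Then $|\zeta_d-\zeta_*|\le r/2$ and $2hr\le32k$. Consequently
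\begin{equation}\label{eq:growth}
|F(\zeta_*)|\ge W/4,\qquad|F(\zeta)|\le2We^{32kt}\quad\text{for }|\zeta-\zeta_*|\le tr .
\end{equation}
Jensen's formula with $t=e$ shows that $F$ has at most $32ek+\ln8\le90k$ zeros in $\mathcal D$. So the number $n$ of sensors $d'\ne d$ with $\zeta_{d'}\in\mathcal D$ is at most $90k$.

\emph{Step 4: Removing unwanted zeros.} Define the polynomial
\[
F_1(\zeta)=F(\zeta)\,\frac{\zeta_*-\zeta_d}{\zeta-\zeta_d}.
\]
It agrees with $F$ at $\zeta_*$. On the boundary of $\mathcal D$, and hence inside, $|F_1|\le m_0:=2We^{32k}$. For $z\in\mathcal D$, the Blaschke factor
\[
\varphi_z(\zeta)=\frac{r(\zeta-z)}{r^2-\overline{(z-\zeta_*)}(\zeta-\zeta_*)}
\]
has modulus less than one in $\mathcal D$, equal to one on its boundary, and greater than one outside. Dividing a polynomial that vanishes at $z$ by $\varphi_z$ gives a polynomial of no larger degree.

Let $G$ be $F_1$ divided by the Blaschke factors of all its zeros in $\mathcal D$, with multiplicity. Let $F_2$ be obtained in the same way, except that one zero is kept at each of the $n$ points $\zeta_{d'}$. Thus $F_2=G\prod_{d'}\varphi_{\zeta_{d'}}$. The polynomial $F_2$ vanishes at $\zeta_{d'}$ for every $d'\in\bA\setminus\{d\}$. Moreover,
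\begin{equation}\label{eq:F2}
|F_2|\le m_0\ \text{ in }\mathcal D,\qquad|F_2|\le|F_1|\ \text{ outside }\mathcal D .
\end{equation}

We now bound $|F_2(\zeta_d)|$ from below. The function $\ln(m_0/|G|)$ is nonnegative and harmonic in $\mathcal D$, and $|G(\zeta_*)|\ge W/4$. By Harnack's inequality its value at $\zeta_d$ is at most three times its value at $\zeta_*$. Hence
\[
|G(\zeta_d)|\ge m_0(8e^{32k})^{-3}\ge We^{-70k}.
\]
Also $|\varphi_{\zeta_{d'}}(\zeta_d)|\ge2|\zeta_d-\zeta_{d'}|/(3r)\ge|d-d'|/(3\pi b)$. The $i$-th smallest of the distances $|d-d'|$ is at least $i/2$. Using $(n/k)^n\ge e^{-k}$ and $n\le90k$, we get
\[
\prod_{d'}|\varphi_{\zeta_{d'}}(\zeta_d)|\ge\frac{n!}{(6\pi b)^n}\ge\Big(\frac{nW}{65k}\Big)^n\ge e^{-k}\Big(\frac W{65}\Big)^{90k}.
\]
Since $W\le1/4$ and $k\ge1$, it follows that $|F_2(\zeta_d)|\ge W^{Ck}$.

\emph{Step 5: The norm of $\mf X$.} Set $f_d(x)=\zeta_x^{-h}F_2(\zeta_x)/(\zeta_d^{-h}F_2(\zeta_d))$. This function has the interpolation property of Step~1. If $\zeta_x\in\mathcal D$, then $|x-d|\le2\pi b+2b\le9b$. So \eqref{eq:F2} gives
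\[
|f_d(x)|\le W^{-Ck}\Big(m_0\,\mathbf 1_{\{|x-d|\le9b\}}+\frac{\pi b\,|\Pi_0(x,x_d)|}{|x-d|}\mathbf 1_{\{x\ne d\}}\Big).
\]
Each row and column of $\Pi_0$ has norm at most one, and a given point serves as $x_d$ for at most $2b$ sensors. By Cauchy--Schwarz, the expression in parentheses sums to at most $C(bm_0+b^{3/2})$, both over $x$ for fixed $d$ and over $d$ for fixed $x$. This quantity is at most $W^{-Ck}$. The Schur test gives $\|\mf X\|_2\le W^{-Ck}$, and \eqref{eq:dual} completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Take $N'=N$ and let $\bA$ be the set of residues of $\bS$. Then $|\bA|\le P$ and $\sum_{i\in\bZ_N}\mf a_i\mf a_i^H=N\mf I$.

\emph{Step 1: A background scene.} Apply Lemma~\ref{lem:mss} to the vectors $\mf a_i/\sqrt N$, with $\eta=1/100$. Each of the two parts has norm less than $2/3$. One part contains at least half of the grid points in $[1/4,3/4]$; let $\mathcal T$ be the set of their indices. Then
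\[
n:=|\mathcal T|\ge N/5,\qquad\sum_{i\notin\mathcal T}\mf a_i\mf a_i^H\succeq(N/3)\mf I .
\]
Consider scenes with $p_i=\Gamma$ for $|i|\le h$, with $p_i\in\{0\}\cup[1,2]$ for $i\in\mathcal T$, and with $p_i=1$ elsewhere. They are admissible, and
\begin{equation}\label{eq:floor}
\mf R(\mf p)\succeq(N/3)\mf I,\qquad\mf R(\mf p)\succeq\Gamma N\mf Q .
\end{equation}
First take the $n$ scenes that have a single source in $\mathcal T$, of unit power. Lemma~\ref{lem:test} applies with $\mf R_0=(N/3)\mf I$ and $\eta=36P^2/N^2$. It gives $L(\bS)\ge c(N/P)^2\ln N$.

\emph{Step 2: The lags to be matched.} Put $k=20000\rho/W$. The assumptions on $N$ give $1\le k\le WN$. Let $\bE$ be the set from Theorem~\ref{thm:structure} and let $\lambda=W^{C_0k}$. Then $|\bE-\bE|\le N/200$. Averaging the two inequalities in \eqref{eq:floor} gives
\[
\mf R(\mf p)\succeq\mf R_0:=\frac N6\mf I+\frac{\Gamma N\lambda}2\operatorname{diag}(\mathbf 1_{\bA\setminus\bE}).
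\]
Let $\mu(\ell)$ be the number of pairs $(d,d')\in\bA^2$ with $d-d'=\ell$ in $\bZ_N$. Since $\sum_\ell\mu(\ell)\le P^2$, at most $N/200$ lags have $\mu(\ell)>200\rho$. Let $\mathbb L$ consist of these lags together with $\bE-\bE$, so that $|\mathbb L|\le N/100$.

\emph{Step 3: Many scenes that agree on $\mathbb L$.} Write $t_\ell(\mf p)=\sum_ip_i\ee(\ell i/N)$. The contribution of the powers on $\mathcal T$ to $(t_\ell)_{\ell\in\mathbb L}$ is a real linear map of rank at most $N/50\le n/10$. Lemma~\ref{lem:fibre} gives a family $\mathcal F$ of at least $2^{n/4}$ scenes with distinct supports in $\mathcal T$ and equal $t_\ell$ for all $\ell\in\mathbb L$.

For $\mf p,\mf p'\in\mathcal F$, the matrix $\mf D=\mf R(\mf p)-\mf R(\mf p')$ has entries $t_{d-d'}(\mf p-\mf p')$. By Parseval's identity,
\[
\|\mf D\|_F^2=\sum_{\ell\notin\mathbb L}\mu(\ell)|t_\ell(\mf p-\mf p')|^2\le200\rho N\|\mf p-\mf p'\|_2^2\le800P^2N .
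\]
Every nonzero entry of $\mf D$ has at least one index outside $\bE$. Since $\mf R_0$ is diagonal,
\[
\|\mf R_0^{-1/2}\mf D\mf R_0^{-1/2}\|_F^2\le\frac{800P^2N}{(N/6)(\Gamma N\lambda/2)}=\frac{9600P^2}{N\Gamma\lambda}.
\]
As $\ln|\mathcal F|\ge(N\ln2)/20$, Lemma~\ref{lem:test} gives $L(\bS)\ge c(N/P)^2\Gamma\lambda$. Together with Step~1, this proves the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:classical}}\label{app:classical}
In this appendix $c,C$ depend only on $W$ and $A$, and $P$ is sufficiently large.

\subsection{Coprime Arrays and Golomb Rulers}
A set of $q$ consecutive integers contains at most $1+\sqrt{2q}$ points of a Golomb ruler. It contains at most two points of a union of two ULAs with spacings at least $q$. A set of $q$ consecutive residues modulo $N$ corresponds to at most $A+2$ such windows within the aperture. Let $\bA$ be the set of residues of $\bS$. We can therefore fix integers $r$ and $q\ge64r/W$, depending only on $W$ and $A$, such that any $q$ consecutive residues contain at most $r$ points of $\bA$.

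Put $b=\lfloor h/(4r)\rfloor$, so that $b\ge WN/(32r)\ge2N/q$. Color $\bA$ greedily with $2r$ colors so that points of equal color are at least $q$ apart. For $d\in\bA$, let $f_d$ be the product of the following trigonometric polynomials on $\bZ_N$. Each has degree at most $b$ and equals $1$ at $d$.
\begin{itemize}
\item For each color, a polynomial that vanishes at all points of that color at distance at least $q/2$ from $d$. By Lemma~\ref{lem:sieve}, the Gram matrix of this interpolation problem is at least $(2b+1-2N/q)\mf I\succeq\frac12(2b+1)\mf I$. The solution of least norm is therefore bounded by $\sqrt2$.
\item For each of the at most $r$ sensors $d'$ with $0<|d-d'|<q/2$, the factor
\[
\frac{\ee(i(x-d')/N)-1}{\ee(i(d-d')/N)-1},\qquad i=\min\Big\{b,\Big\lfloor\frac N{2|d-d'|}\Big\rfloor\Big\}.
\]
Here $b/N\le i|d-d'|/N\le1/2$, so the factor is bounded by $N/(2b)\le C$.
\item The kernel $\Phi_b((x-d)/N)$.
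\end{itemize}
The product has degree at most $4rb\le h$ and vanishes on $\bA\setminus\{d\}$. It satisfies $|f_d(x)|\le C(1+|x-d|)^{-2}$. The Schur test and \eqref{eq:dual}, with $\bE$ empty, give $\mf Q\succeq c\mf I$. Part (a) now follows from \eqref{eq:single}.

\subsection{The Nested Array}
Let $K=N_1+1$, let $N'$ be the largest multiple of $2K$ not exceeding $N$, and let $n=N'/K$. Then $n$ is even and $n\ge P/(2A)$. We work in $\bZ_{N'}$, and define $h$, $\mathcal B$, $\Pi$ and $\mf Q$ with $N'$ in place of $N$. The residues of $\bS_{\rm nest}$ lie in
\[
\bA=\{1,\dots,K-1\}\cup\{0,K,\dots,(n-1)K\}.
\]
We call the two parts \emph{inner} and \emph{outer}. Since $|\bA|\le2h+1$, the Vandermonde structure gives $\mf Q\succ\mf0$.

\emph{Step 1: Outer sensors.} Apply Theorem~\ref{thm:structure} with $k=32(2A+1)$. The set $\bE$ consists of at most $n/8$ intervals, each shorter than $K$. It therefore contains at most $n/8$ outer points. Because $n$ is even, the map $o\mapsto K-o$ splits the outer points into $n/2$ pairs. Discard the pair $\{0,K\}$ and all pairs that meet $\bE$. Choose one point from each remaining pair to form a set $\mathcal O$, so that $|\mathcal O|\ge n/4$. By \eqref{eq:structure} and duality,
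\begin{equation}\label{eq:outer}
\mf u^H\mf Q^{-1}\mf u\le C\|\mf u\|_2^2\qquad\text{for $\mf u$ supported on }\mathcal O\cup(K-\mathcal O).
\end{equation}

\emph{Step 2: Inner sensors.} With $b=\lfloor WN'/8\rfloor$, define
\[
s(x)=K\sin(\pi x/K)\,\Phi_b(x/N')^2 .
\]
This real function has degree at most $n/2+2b\le h$, so $s\in\mathcal B$. It vanishes at all outer points. Also $s(1)\ge1$, and $|s(x)|(1+|x|)^3$ is bounded in terms of $W$ alone. Let $\mf v_1$ and $\mf v_2$ be the restrictions of $s(x)$ and $s(K-x)$ to $\bA$. Both are supported on the inner points. For every $\mf u\in\mathbb C^{\bA}$ we have $|\mf v_j^H\mf u|\le\|s\|_2\|\Pi\mf u\|_2$. Hence
\begin{equation}\label{eq:inner}
\mf v_j^H\mf Q^{-1}\mf v_j\le\|s\|_2^2\le C,\qquad j=1,2 .
\end{equation}

Let $G(\omega)=\sum_{j=1}^{K-1}s(j)\ee(j\omega)$. Both $|G|$ and $|G'|$ are bounded by a constant $C_W\ge1$ that depends only on $W$. Jensen's formula gives $\int_{\mathbb T}\ln|G|\ge\ln s(1)\ge0$. So $|G|\ge1/C_W$ somewhere in $[1/4,3/4]$. It follows that some grid point $\omega_*$ in this interval has $|G(\omega_*)|\ge1/(2C_W)$.

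\emph{Step 3: Two scenes.} Define the real vector
\[
\delta_i=\operatorname{Re}\Big[\frac{G(i/N')}{G(\omega_*)}\cdot\frac1{|\mathcal O|}\sum_{o\in\mathcal O}\ee\big(o(\omega_*-i/N')\big)\Big],\qquad i\in\bZ_{N'} .
\]
It equals $1$ at $\omega_*$, and $|\delta_i|\le D_0:=2C_W^2$ for all $i$. Let $\mf p$ equal $\Gamma-D_0$ for $|i|\le h$, zero at $\omega_*$, and $1+D_0$ elsewhere. Let $\mf p'=\mf p+\boldsymbol\delta$. If $\kappa\ge\kappa_0:=4D_0$, both scenes are admissible, and only $\mf p'$ has a source at $\omega_*$. Both covariances dominate $\mf R_0=(\Gamma N'/2)\mf Q$.

\emph{Step 4: Their distance.} Put $\lambda_o=\ee(o\omega_*)/(2|\mathcal O|G(\omega_*))$. For $o\in\mathcal O$ and $1\le j<K$, the sum $\sum_i\delta_i\ee(\ell i/N')$ equals $N'\lambda_os(j)$ at $\ell=o-j$, and equals its conjugate at $\ell=j-o$. It vanishes at all other lags. In particular it vanishes at all outer--outer lags, which are multiples of $K$. It also vanishes at all inner--inner lags, because the pair $\{0,K\}$ was discarded. Therefore
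\[
\mf R(\mf p')-\mf R(\mf p)=N'\sum_{j=1}^2\big(\mf u_j\mf v_j^H+\mf v_j\mf u_j^H\big),
\]
where $\mf u_1$ has entry $\lambda_o$ at $o$ and $\mf u_2$ has entry $\overline{\lambda_o}$ at $K-o$, for $o\in\mathcal O$, and all their other entries are zero. We have $\|\mf u_j\|_2^2\le C/|\mathcal O|\le C/P$. By \eqref{eq:outer} and \eqref{eq:inner},
\[
\big\|\mf R_0^{-1/2}\big(\mf R(\mf p')-\mf R(\mf p)\big)\mf R_0^{-1/2}\big\|_F^2\le\frac C{P\Gamma^2}.
\]
Lemma~\ref{lem:test} with $\mathcal F=\{\mf p,\mf p'\}$ proves part (b).\hfill$\square$

\end{document}
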